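\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Avoiding Nonsense Without an Optimization Oracle:\\
Agnostically Learning Mixtures of Product Distributions\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A misspecified generative model can be taught to avoid invalid outputs with polynomially many queries to an invalidity oracle. The known algorithms either enumerate the model class or call an optimization routine whose task is NP-hard already for boxes. We give an algorithm that does neither, for mixtures of $k$ product distributions on $\Sigma^n$. For an arbitrary data distribution, an arbitrary valid set and any budget on invalidity, it comes within $\eps$ of the best mixture in time $N^{O(\log N)}$, where $N=O(nk|\Sigma|/\eps)$. It handles capped and uncapped log-loss and every bounded convex loss. The exponent is optimal up to a constant factor if sparse noisy parities are as hard as conjectured. Even with no validity constraint, and with data drawn exactly from a mixture, the best earlier bound we know of is $n^{O(k^2)}$.
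\end{abstract}

\section{Introduction}

A generative model is usually chosen from a family that does not contain the true distribution of the data. Consider a hospital that wants to produce synthetic patient records with $n$ fields. A standard choice is a latent class model, which picks one of $k$ patient types and then fills in the fields independently. Real records do not follow any such model, and the best fit may well produce a newborn with forty years of medical history. A program or a physician can recognize such a record as nonsense. The hospital would like to fit its data as well as the best model that rarely produces one.

Hanneke, Kalai, Kamath and Tzamos~\cite{HKKT18} formalized this task. The learner has samples from a distribution $p$ and can ask whether any point is invalid. It competes with the best distribution in a family $Q$ whose probability of generating an invalid point is at most $\alpha$. They proved that an improper learner needs only polynomially many samples and queries.

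They also asked for computational efficiency, and much less is known about that. For $\alpha=0$ their algorithm calls an oracle that minimizes empirical loss over $Q$ while avoiding given negative examples. This is NP-hard for their own running example, uniform distributions over boxes, and their oracle-free algorithm for boxes takes time exponential in the dimension. For $\alpha>0$ their algorithm enumerates $Q$. One might expect this to be unavoidable. The data and the valid set are both arbitrary, so the problem resembles distribution-free agnostic learning of conjunctions, for which no quasi-polynomial algorithm is known.

We show that the generative problem can be solved in quasi-polynomial time, and for a family much larger than boxes. Let $Q_k$ be the set of mixtures of at most $k$ product distributions on $\Sigma^n$. It contains latent class models, mixtures of boxes, and Gaussian mixtures with diagonal covariances whose coordinates are rounded to a finite grid. Our main result, Theorem~\ref{thm:main}, is an algorithm that outputs $\hat q$ with
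\[
\Loss(\hat q)\le \inf_{q\in Q_k:\ \Inv(q)\le\alpha}\Loss(q)+\eps
\qquad\text{and}\qquad \Inv(\hat q)\le\alpha+\eps
\]
in time $N^{O(\log N)}$, where $N$ is polynomial in $n$, $k$, $|\Sigma|$, $1/\eps$ and the range of the loss. No structure is assumed of $p$ or of the valid set, and $\alpha\ge 0$ is arbitrary. The statement holds for every specific loss considered in~\cite{HKKT18}. It holds for any bounded monotone loss if the probabilities of the competitor are first scaled by $1-\eps$. Section~\ref{sec:barriers} shows that the exponent $O(\log N)$ cannot be improved under a standard assumption.

The theorem also has content when every point is valid. It then finds $\hat q$ with $\KL(p\|\hat q)\le\inf_{q\in Q_k}\KL(p\|q)+\eps$ for every $p$ (Section~\ref{sec:extensions}). The further special case $p\in Q_k$ is the classical problem of learning mixtures of product distributions. There the exponent of $n$ drops from $O(k^2)$ to $O(\log(nk/\eps))$ for binary alphabets.

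The algorithm passes back and forth between compression and decoding. Suppose we have a model $g$ that compresses the data nearly as well as each product distribution does. The next-symbol predictions of $g$ along a data point $x$ themselves form a product distribution $g^x$. We prove that every product distribution $q$ falls into one of two cases.
\begin{itemize}
\item It is close to $g^x$ for a sampled point $x$. Then $\sqrt q$ has an expansion of logarithmic degree around $\sqrt{g^x}$, and so it nearly lies in a known linear space.
\item It is far from all such $g^x$. Then almost all the data on which $q$ is competitive fail a low-degree statistical test that samples from $g$ pass. These data lie in a region that we can find, and that we can cover at a negligible cost in probability mass.
\end{itemize}
Thus model error, when it obstructs decoding, makes the data easier to compress. The dichotomy lets us improve $g$, so we can build $g$ by divide and conquer on the coordinates. At the end it gives a convex relaxation of $Q_k$ in which validity is one linear constraint.

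\subsection{Related Work}

Rittler and Chaudhuri~\cite{RC24} reduce the number of validity queries in the model of~\cite{HKKT18} when $p\in Q$ or the valid set lies in a VC class. Their algorithms use empirical risk minimization. Hanneke, Mehrotra, Velegkas and Zampetakis~\cite{HMVZ26} characterize what can be learned without false positives from positive examples and membership queries. De, Diakonikolas and Servedio~\cite{DDS15} and Kalavasis, Li and Zampetakis~\cite{KLZ26} study the running time of learning to generate, when the data are uniform on a language from a known class.

Learning mixtures of product distributions goes back to Kearns et al.~\cite{KMRRSS94}. Freund and Mansour~\cite{FM99} handled $k=2$. For binary alphabets, Feldman, O'Donnell and Servedio~\cite{FOS08} obtained time $(n/\eps)^{O(k^3)}$. Chen and Moitra~\cite{CM19} improved the exponent to $O(k^2)$, and to $O(\log k)$ for mixtures of subcubes, up to factors depending only on $k$. Gordon et al.~\cite{GJMRS24} identify the parameters in time exponential in $k$ under a separation condition. Diakonikolas and Kane~\cite{DK20} learn mixtures of spherical Gaussians in quasi-polynomial time. All of these works assume that the data come from a mixture. For arbitrary data, the closest work we know is that of Gao, Shan, Srinivas and Vijayaraghavan~\cite{GSSV25}, who use improper learning to approximate the smallest ball covering a given fraction of a distribution.

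Several of our tools come from elsewhere. Lemma~\ref{lem:major} is a relative of the Forster transform~\cite{For02} and of outlier removal~\cite{DV04}. Goel, Shetty, Stavropoulos and Vasilyan~\cite{GSSV24} use outlier removal to transfer polynomial moment bounds to an arbitrary distribution, as we do. Lemma~\ref{lem:reweight} is the usual link between counting and sampling~\cite{JVV86}. Low-degree expansions around a nearby product vector appear in work on quantum product states~\cite{BBKLLLOT25}. The phenomenon in Lemma~\ref{lem:sym} is due to Gopalan and Yehudayoff~\cite{GY20}, and our proof adapts an argument of Tao~\cite{Tao23}. Densities given by positive semidefinite forms are studied in~\cite{RuC21}.

\section{Problem Formulation}\label{sec:problem}

Let $X=\Sigma^n$ with $2\le|\Sigma|<\infty$. We have samples from an arbitrary distribution $p$ on $X$, and query access to an arbitrary function $\Inv:X\to[0,1]$ that vanishes on the support of $p$. We are given a budget $\alpha\ge0$ and a nonincreasing loss $L:[0,1]\to[0,M]$, which we can evaluate. For a nonnegative function $f$ on $X$ we call $\|f\|_1=\sum_x f(x)$ its \emph{mass} and write $\Inv(f)=\sum_x\Inv(x)f(x)$. If $f\le 1$ we write $\Loss(f)=\E_{x\sim p}[L(f(x))]$.

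\begin{definition}\label{def:sol}
For $\eps\in(0,1/2]$, a distribution $\hat q$ is an \emph{$\eps$-solution} if $\Inv(\hat q)\le\alpha+\eps$ and
\[
\Loss(\hat q)\le\Loss((1-\eps)q)+\eps M\qquad\text{for every $q\in Q_k$ with }\Inv(q)\le\alpha .
\]
\end{definition}

\begin{remark}
The factor $1-\eps$ is there to accommodate losses with jumps. The difference $L((1-\eps)t)-L(t)$ is at most $2\eps$ for the capped log-loss $\min(M,\ln(1/t))$. It is at most $\eps M$ for every convex loss, and it is zero for the coverage loss $\Ind[t=0]$. For all of these, rescaling $\eps$ gives exactly the guarantee of~\cite{HKKT18}, against $Q_k$ and hence against each of its subfamilies.
\end{remark}

Throughout, $N$ is the least power of two that is at least $n$, $|\Sigma|$, $k$, $7/\eps$ and a large absolute constant. We count arithmetic operations, square roots and uniform random draws at unit cost. The norm $\|\cdot\|$ is Euclidean. We use the standard bounds on $\eps$-nets and on uniform convergence in terms of VC dimension and pseudo-dimension~\cite{BEHW89,Hau92}. The algorithm performs $O(N^{14})$ sampling steps, each with enough samples to fail with probability at most $N^{-20}$. Our lemmas are stated on the event that none of them fails.

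\section{Computational Barriers}\label{sec:barriers}

\subsection{Example: The Optimization Oracle for Boxes}

Let $\Sigma=\{0,1\}$ and use the coverage loss. Given a graph on $n$ vertices, take the basis vectors $e_i$ as positive examples, and take $e_i+e_j$ as a negative example for each edge $ij$. A box that contains $e_i$ and $e_j$ also contains $e_i+e_j$. Conversely, the box of all vectors supported on an independent set contains no negative example. So the oracle of~\cite{HKKT18} must find a maximum independent set. A quasi-polynomial implementation of it is therefore not to be expected.

\subsection{Hardness of Faster Learning}

For a set $S$ of $t=\lceil\log_2 n\rceil$ coordinates, let $p_S(x)=2^{-n}\big(1+0.8(-1)^{\sum_{i\in S}x_i}\big)$. This is the distribution of the examples labeled $0$ by a parity with noise rate $0.1$. The \emph{sparse noisy parity assumption} says that $p_S$, with $S$ unknown, cannot be distinguished from the uniform distribution in time $n^{o(\log n)}$. The fastest known algorithms take time $n^{\Theta(t)}$~\cite{Val15}. Parities are a known obstacle to learning mixtures~\cite{FOS08,CM19}. In the agnostic setting they are an obstacle for a single box.

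\begin{proposition}\label{prop:hard}
Under this assumption, no algorithm can, for every loss, find an $\eps$-solution in time $N^{o(\log N)}$ whose probabilities can be evaluated within a factor $1.1$ in the same time. This holds even when $k=1$ and every point is valid.
\end{proposition}

\begin{proof}
Let $\tau=0.9\cdot2^{t-n}$, $L(y)=\Ind[y<\tau]$ and $\eps=2^{-t}/100$, so that $N=O(n)$. Run the algorithm, and call $x$ marked if the computed value of $\hat q(x)$ is at least $\tau/1.1$. Suppose $p=p_S$. The box $\{x_S=0\}$ has probability $1.8\cdot2^{-t}$, so comparison with the uniform distribution on it shows that the marked points have probability at least $1.79\cdot2^{-t}$. Suppose instead that $p$ is uniform. At most $1.21/\tau$ points are marked, and they have probability at most $1.35\cdot2^{-t}$. A further $O(n)$ samples distinguish the two cases.
\end{proof}

\section{Learning an Envelope}\label{sec:envelope}

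In this section we learn one distribution that is within a polynomial factor of each product distribution on most of the data. No invalidity queries are needed yet.

\begin{definition}
A \emph{model} on an interval of coordinates is a distribution $g$ together with a deterministic routine that computes the conditional probabilities $g(a\mid x_{<i})$, each of which is at least $N^{-3}$. It is a \emph{$(K,\eta)$-envelope} if every product distribution $q$ on those coordinates satisfies
\[
\Pr_{x\sim p}[\,q(x)>K g(x)\,]\le\eta .
\]
\end{definition}

Here $x$ is restricted to the interval, and the exceptional set may depend on $q$. For a model $g$ and a point $x$, let $g^x$ be the product distribution whose $i$th marginal is $g(\cdot\mid x_{<i})$. We compare product distributions in the Euclidean metric
\[
d(q,c)^2=\sum_i\|\sqrt{q_i}-\sqrt{c_i}\|^2\le 2n .
\]
For a set $S$ of coordinates and $y\in\Sigma^S$, let $c^{S,y}$ be the product distribution obtained from $c$ by fixing the coordinates in $S$ to $y$.

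\subsection{Algorithm}

The product of envelopes for two halves of an interval is an envelope for the whole, but its constant $K$ is squared. Algorithm~\ref{alg:env} restores the constant after each such step.

\begin{algorithm}[ht]
\caption{\textsc{Envelope}$(I)$, for an interval $I$ of coordinates}\label{alg:env}
\begin{algorithmic}[1]
\STATE If $|I|=1$, return the uniform distribution on $\Sigma$.
\STATE Split $I$ into halves $I_1,I_2$, and let $g$ be the product of \textsc{Envelope}$(I_1)$ and \textsc{Envelope}$(I_2)$.
\STATE Apply Lemma~\ref{lem:lin} to $g$, obtaining $b:\Sigma^I\to\R^m$ and $J:\Sigma^I\to\R_{\ge0}$.
\STATE Apply Lemma~\ref{lem:major} to $b$, with $G=\sum_x b(x)b(x)^\top+\mathrm{Id}/m$ and $\eta=N^{-8}$, obtaining $W$.
\STATE Let $w=1+\min\{N^{18},\,(6W+2J)/g\}$.
\STATE Return $g$ reweighted by $w$, as in Lemma~\ref{lem:reweight}.
\end{algorithmic}
\end{algorithm}

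\subsection{Analysis}

\begin{theorem}\label{thm:env}
For every $p$, Algorithm~\ref{alg:env} returns an $(N^9,N^{-4})$-envelope on $\Sigma^n$. Both the algorithm and the routine of the returned model run in time $N^{O(\log N)}$.
\end{theorem}

The proof uses five lemmas. The first four are tools, and the fifth is the dichotomy described in the introduction. In all of them we rename the current interval as $\{1,\dots,n\}$.

The first lemma finds a single function that bounds each member of a linear space on most of the data. Its cost grows only logarithmically with the dimension.

\begin{lemma}\label{lem:major}
Let $\psi:X\to\R^m$, let $G\succ0$ be an $m\times m$ matrix, and let $\eta\in(0,1)$. With $\poly(m,N,1/\eta)$ samples, operations and evaluations of $\psi$, we can find $A\succeq0$ with $\tr(AG)=O(\log(2m)/\eta)$ such that $W(x)=\psi(x)^\top A\psi(x)$ satisfies
\[
\Pr_{x\sim p}\big[\langle a,\psi(x)\rangle^2>(a^\top Ga)\,W(x)\big]\le\eta\qquad\text{for all }a\in\R^m .
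\]
\end{lemma}

\begin{proof}
Write $G=CC^\top$ and replace $\psi$ and $a$ by $C^{-1}\psi$ and $C^\top a$. This reduces the claim to $G=\mathrm{Id}$. Draw $t$ samples, and let $y_j$ be the nonzero values of $\psi$ on them, scaled to unit length. Start with $B=\mathrm{Id}/m$. While some unit vector $v$ satisfies
\[
\frac1t\sum_j\frac{\langle v,y_j\rangle^2}{y_j^\top By_j}>1,
\]
add $vv^\top/m$ to $B$. Gaussian elimination finds such a $v$ if there is one.

Since $y_j^\top By_j\ge1/m$, an update multiplies it by $1+z_j$ with $z_j\in[0,1]$, and $\frac1t\sum_jz_j>1/m$. As $\log_2(1+z)\ge z$ on $[0,1]$, the potential $\frac1t\sum_j\log_2(y_j^\top By_j)$ rises by at least $1/m$. After $s$ updates it has risen by at most $\log_2(1+s)$. Hence there are $s=O(m\log(2m))$ updates, and $\tr B=1+s/m=O(\log(2m))$.

Let $A=2B/\eta$. By Markov's inequality, the event in the lemma has empirical probability at most $\eta/2$ for every $a$. As $a$ and $A$ vary, these events are sign conditions on quadratic forms in $\psi(x)$, so they have VC dimension at most $m^2$. Uniform convergence completes the proof.
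\end{proof}

\begin{lemma}\label{lem:reweight}
Given a model $g$ and a function $w:X\to[1,N^{19}]$, we can construct a model $g'$ with $g'\ge wg/(2\E_g w)$ everywhere. A call to $g'$ uses $N^{O(1)}$ operations and calls to $g$ and $w$.
\end{lemma}

\begin{proof}
For a prefix $y$, let $\bar w(y)$ be the expectation of $w$ under $g$ given that prefix. The conditional probabilities of the distribution $wg/\E_gw$ are proportional to $g(a\mid y)\bar w(ya)$. Draw $N^{O(1)}$ seeds from $[0,1]^n$ once and for all. Estimate $\bar w(y)$ by using each seed to sample a completion of $y$ from $g$, and averaging $w$. By Hoeffding's inequality and a union bound over the at most $2|\Sigma|^n$ prefixes, all the estimates are within a factor $1\pm1/(8N)$.

Form conditional probabilities from the estimates, and mix each with the uniform distribution at rate $1/(4N)$. The results are at least $N^{-3}$, and at least $1-1/(2N)$ times the exact values. Multiplying $n\le N$ of them loses at most a factor of two.
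\end{proof}

Next we expand one product distribution around another. An error bound in $\ell_2$ would say nothing about arbitrary data. We therefore bound the error pointwise by product measures, to which an envelope applies.

\begin{lemma}\label{lem:near}
Let $q,c$ be product distributions with $d(q,c)\le\rho$, and let $D\ge0$ be an integer. There is a function
\[
u=\sum_{|S|\le D}\ \sum_{y\in\Sigma^S}a_{S,y}\sqrt{c^{S,y}},\qquad |a_{S,y}|\le1,
\]
and there are product measures $\mu_+,\mu_-$, each of mass at most $e^{22\rho^2}$, such that $(\sqrt q-u)^2\le4^{-D}\max(\mu_+,\mu_-)$ everywhere.
\end{lemma}

\begin{proof}
Let $\kappa_i=\sqrt{c_i}$ and $\delta_i=\sqrt{q_i}-\sqrt{c_i}$, and consider the polynomial $\Phi_x(z)=\prod_i(\kappa_i(x_i)+z\delta_i(x_i))$. Then $\Phi_x(1)=\sqrt{q(x)}$. Let $u(x)$ be the sum of its coefficients of degree at most $D$. This has the required form, with $a_{S,y}=\prod_{i\in S}\delta_i(y_i)$. Cauchy's estimate gives
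\[
|\sqrt{q(x)}-u(x)|\le2^{-D}\max_{|z|=2}|\Phi_x(z)| .
\]
Define functions on $\Sigma$ by $\nu_i=\kappa_i^2+4\delta_i^2$ and $\tau_i=2\kappa_i\delta_i/\nu_i$, with $0/0=0$. Note that $|\tau_i|\le1/2$. For complex $z$ with $|z|=2$,
\[
|\kappa_i+z\delta_i|^2=\nu_i(1+\tau_i\operatorname{Re}z)\le\nu_ie^{\tau_i\operatorname{Re}z}.
\]
The product of the right-hand sides is largest at $\operatorname{Re}z=\pm2$. So we may take $\mu_\pm(x)=\prod_i\nu_i(x_i)e^{\pm2\tau_i(x_i)}$.

Since $\kappa_i$ and $\kappa_i+\delta_i$ are unit vectors, $\langle\kappa_i,\delta_i\rangle=-\|\delta_i\|^2/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, the mass of the $i$th factor is at most
\[
1+4\|\delta_i\|^2+4|\langle\kappa_i,\delta_i\rangle|+16\|\delta_i\|^2=1+22\|\delta_i\|^2 .\qedhere
\]
\end{proof}

For $\xi\in\R^n$, let $\sigma_j=\sigma_j(\xi)$ be the $j$th elementary symmetric polynomial, so that $\prod_i(1+z\xi_i)=\sum_j\sigma_jz^j$. The next lemma says that the first few of these control the whole product. Compare~\cite{GY20,Tao23}.

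\begin{lemma}\label{lem:sym}
Let $T\ge1$ and $\lambda>0$, and let $D\ge200\ln(3T)$ be an integer. If $|\sigma_j|\le T(\lambda/\sqrt j)^j$ for $1\le j\le D$, then
\[
\prod_i(1+z\xi_i)\le2T\exp(100z^2\lambda^2)\qquad\text{for all }z>0 .
\]
\end{lemma}

\begin{proof}
For $y\ge 0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:series}
1+\sum_{j\ge1}\Big(\frac y{\sqrt j}\Big)^j\le\sum_{j\ge0}2^{-j/2}\frac{(\sqrt2y)^j}{\sqrt{j!}}\le\sqrt2\,e^{y^2}.
\end{equation}
It therefore suffices to show that $B=\max_{j>D}\sqrt j\,|\sigma_j|^{1/j}$ is at most $10\lambda$. Suppose not, and let the maximum be attained at $l$, where $D<l\le n$.

Differentiate $\prod_i(\zeta+\xi_i)$ exactly $n-l$ times in $\zeta$. By Rolle's theorem the result has only real roots. Comparing coefficients, we find real numbers $y_1,\dots,y_l$ with
\[
\prod_{i=1}^l(1+zy_i)=\sum_{j=0}^l\frac{\binom lj}{\binom nj}\,\sigma_jz^j .
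\]
Let $t=\sqrt D/(2B)$, and take $z$ purely imaginary with $|z|=tn/l$.

We have $\prod_i y_i=\sigma_l/\binom nl$ and $\binom nl\le(en/l)^l$. So the geometric mean of the numbers $|z|^2y_i^2$ is at least $t^2B^2/(e^2l)$. By convexity of $s\mapsto\ln(1+e^s)$, the left side has modulus
\[
\prod_{i}(1+|z|^2y_i^2)^{1/2}\ge\Big(1+\frac D{4e^2l}\Big)^{l/2}\ge e^{D/120}.
\]
Since $\binom lj/\binom nj\le(l/n)^j$, the right side has modulus at most $\sum_j|\sigma_j|t^j$. Each term with $j>D$ is at most $2^{-j}$. By~\eqref{eq:series}, the other terms sum to at most $\sqrt2\,Te^{t^2\lambda^2}$, and $t^2\lambda^2<D/400$. Hence $e^{D/120}\le3Te^{D/400}$, which contradicts the choice of $D$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $g$ be an $(N^{18},\eta)$-envelope with $\eta\ge N^{-8}$. With $N^{O(\log N)}$ samples, operations and calls to $g$, we can find
\begin{itemize}
\item $b=(b_1,\dots,b_m)$, where $m=N^{O(\log N)}$ and each $b_j$ is the square root of an explicit product distribution, and
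\item a function $J\ge N^{-12}g$ of mass at most $2N^{-12}$, which can be evaluated with $N^{O(1)}$ calls to $g$ and $N^{O(\log N)}$ operations,
\end{itemize}
with the following property. For every product distribution $q$ there is $a\in[-1,1]^m$ such that $u=\langle a,b\rangle$ satisfies
\begin{enumerate}
\item[(i)] $u=0$ or $\|u-\sqrt q\|\le N^{-6}$;
\item[(ii)] $\Pr_{x\sim p}\big[\sqrt{q(x)}>|u(x)|+\sqrt{J(x)}\big]\le3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
T=N^{29},\qquad D_0=\lceil200\ln(3T)\rceil,\qquad z_0=\tfrac1{40000},\qquad \rho_0^2=8\big(z_0^{-1}\ln(2T)+6\ln N\big).
\]
Let $D$ be the least integer with $4^{-D}e^{22\rho_0^2}\le N^{-30}$. Each of $D_0$, $\rho_0^2$ and $D$ is $O(\log N)$.

\medskip\noindent\emph{Construction of $b$.}
Draw $N^{11}$ points $x\sim p$, and call the distributions $g^x$ \emph{centers}. Open balls in the metric $d$ have VC dimension at most $n|\Sigma|+1$. By the $\eps$-net theorem,
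\begin{equation}\label{eq:net}
\Pr_{x\sim p}[g^x\in\mathcal B]\le N^{-8}\qquad\text{for every open ball $\mathcal B$ that contains no center.}
\end{equation}
Let $b$ list the functions $\sqrt{c^{S,y}}$ for all centers $c$, all $|S|\le D$ and all $y\in\Sigma^S$.

\medskip\noindent\emph{Construction of $J$.}
For a point $x$, define vectors $\gamma_i,v_i\in\R^\Sigma$ by
\[
\gamma_i(s)=\sqrt{g(s\mid x_{<i})},\qquad v_i(s)=\frac{\Ind[x_i=s]}{\gamma_i(s)}-\gamma_i(s).
\]
For each center $c$, each $R\in\{1,\dots,N\}$ and each $1\le j\le\min(D_0,n)$, define
\[
r_{c,R}(x)=R+\lceil d(c,g^x)\rceil,\qquad
\psi_{c,R,j}(x)=r_{c,R}(x)^{-j}\Big(\prod_{i\in S}v_i(y_i)\Big)_{|S|=j,\ y\in\Sigma^S}.
\]
There are at most $N^{13}$ such maps $\psi$. Each has at most $N^{2j}$ coordinates, all bounded by $N^{2j}$ in absolute value. By sampling from $g$ we can therefore find, for each $\psi$, a matrix $G$ with
\[
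\E_g[\psi\psi^\top]\prec G\preceq\E_g[\psi\psi^\top]+N^{-2j}\,\mathrm{Id}.
\]
Apply Lemma~\ref{lem:major} to $\psi$ and $G$ with failure rate $N^{-9}$, and call the result $W_{c,R,j}$. Its expectation under $g$ is at most $\tr(AG)=O(N^9\log^2N)\le N^{10}$. Let
\[
E=\{x: W_{c,R,j}(x)>N^{55}\text{ for some }c,R,j\},\qquad J=(N^{-12}+N^{18}\,\Ind_E)\,g .
\]
By Markov's inequality $g(E)\le N^{13+10-55}\le N^{-30}$, so $\|J\|_1\le2N^{-12}$.

\medskip
Now fix a product distribution $q$. Let $c$ be a center nearest to it, and let $r_0=d(q,c)$.

\medskip\noindent\emph{Case 1: $r_0\le\rho_0$.}
Take $u$ from Lemma~\ref{lem:near}. Summing its error bound over $x$ gives $\|u-\sqrt q\|^2\le2N^{-30}$, which proves (i). Apply the envelope property to the normalizations of $\mu_+$ and $\mu_-$. Except with probability $2\eta$ over $x\sim p$,
\[
(\sqrt{q(x)}-u(x))^2\le4^{-D}e^{22\rho_0^2}N^{18}g(x)\le N^{-12}g(x)\le J(x).
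\]
This proves (ii).

\medskip\noindent\emph{Case 2: $r_0>\rho_0$.}
Take $a=0$. We must show that $q\le J$ on most of the data. Let $R=\lceil r_0\rceil$, and write $r(x)=r_{c,R}(x)$ and $\rho(x)=d(q,g^x)$. The triangle inequality and $r_0\ge2$ give
\begin{equation}\label{eq:scale}
\rho(x)\le r(x)\ \text{ for all }x,\qquad r(x)\le 2r_0+\rho(x)+2\le4\rho(x)\ \text{ whenever }\rho(x)\ge r_0 .
\end{equation}
Let $\theta_i=\sqrt{q_i}$, $\xi_i=\langle\theta_i,v_i\rangle$ and $h_i=1-\langle\theta_i,\gamma_i\rangle\in[0,1]$. Then $\xi_i\ge-1$, and
\begin{equation}\label{eq:ratio}
\sqrt{q(x)/g(x)}=\prod_i(1+\xi_i-h_i),\qquad \sum_i2h_i=\rho(x)^2 .
\end{equation}

We first bound $\sigma_j(\xi)$ when $x$ is drawn from $g$. Given $x_{<i}$, the number $h_i$ is determined, and $\xi_i$ has mean zero and variance $1-(1-h_i)^2\le2h_i$. So for complex $z$, the conditional expectation of $|1+z\xi_i|^2e^{-2|z|^2h_i}$ is at most one. Multiplying over $i$, we get for every $r>0$
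\[
\E_g\Big[\prod_i|1+z\xi_i|^2\ \Ind[\rho(x)\le r]\Big]\le e^{|z|^2r^2}.
\]
Average this over the circle $|z|^2=j/r^2$ and use Parseval's identity. The result is
\[
\E_g\big[\sigma_j(\xi)^2\ \Ind[\rho(x)\le r]\big]\le(er^2/j)^j .
\]
The function $r(x)$ takes at most $N$ values and is at least $\rho(x)$. Summing over its values gives
\[
\E_g\big[\sigma_j(\xi)^2/r(x)^{2j}\big]\le N(e/j)^j .
\]

We now transfer this bound to $p$. We have $\sigma_j(\xi)/r(x)^j=\langle a',\psi_{c,R,j}(x)\rangle$, where $a'_{S,y}=\prod_{i\in S}\theta_i(y_i)$ and $\|a'\|^2=\binom nj\le N^j$. Therefore
\[
a'^\top Ga'\le N(e/j)^j+N^{-j}\le2N(e/j)^j .
\]
Except with probability $3\eta$ over $x\sim p$, the following three statements hold.
\begin{enumerate}
\item[(a)] $q(x)\le N^{18}g(x)$, because $g$ is an envelope.
\item[(b)] $\rho(x)\ge r_0$, by~\eqref{eq:net} for the open ball of radius $r_0$ around $q$.
\item[(c)] $\sigma_j(\xi)^2\le2N(e\,r(x)^2/j)^j\,W_{c,R,j}(x)$ for all $j\le\min(D_0,n)$, by Lemma~\ref{lem:major} and a union bound.
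\end{enumerate}
Fix such an $x$. If $x\in E$, then (a) gives $q(x)\le J(x)$.

Suppose $x\notin E$. By (c), the hypothesis of Lemma~\ref{lem:sym} holds with $T$, $D_0$ and $\lambda=\sqrt e\,r(x)$. By (b) and~\eqref{eq:scale}, $\lambda\le7\rho(x)$. For $h\in[0,1]$ and $y\ge-1$ we have
\[
1+y-h\le(1-h/2)(1+y/2)^2\le e^{-h/2}(1+z_0y)^{1/z_0}.
\]
In the first inequality, the difference of the two sides is a quadratic in $y$ with positive leading coefficient and discriminant $h(h-1)/2\le0$. The second follows from Bernoulli's inequality. Applying this to the nonnegative factors in~\eqref{eq:ratio}, and then using Lemma~\ref{lem:sym}, we obtain
\[
\sqrt{\frac{q(x)}{g(x)}}\le e^{-\rho(x)^2/4}\Big(2Te^{4900z_0^2\rho(x)^2}\Big)^{1/z_0}\le(2T)^{1/z_0}e^{-\rho(x)^2/8}\le N^{-6}.
\]
The last step uses $\rho(x)\ge r_0>\rho_0$. So $q(x)\le N^{-12}g(x)\le J(x)$ here as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
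We show by induction that a call of height at most $h$ in the recursion tree returns an $(N^9,10^hN^{-8})$-envelope. At a leaf this holds because $|\Sigma|\le N$. At height $h\ge 1$, a union bound shows that the model $g$ in line 2 is an $(N^{18},\eta)$-envelope with $\eta=2\cdot10^{h-1}N^{-8}$.

The matrix $G$ in line 4 can be computed exactly, because inner products of product functions factor over the coordinates. Fix a product distribution $q$, and take $a$ and $u$ from Lemma~\ref{lem:lin}. By (i), $a^\top Ga=\|u\|^2+\|a\|^2/m\le3$. Except with probability $3\eta+N^{-8}+\eta\le5\eta$, a point $x\sim p$ satisfies
\[
q(x)\le2u(x)^2+2J(x),\qquad u(x)^2\le3W(x),\qquad q(x)\le N^{18}g(x).
\]
Together these give $q(x)\le w(x)g(x)$. On the other hand,
\[
\E_gw\le1+6\|W\|_1+2\|J\|_1=O(N^8\log^2N)\le N^9/2 .
\]
By Lemma~\ref{lem:reweight}, the returned model is at least $wg/N^9$. So it is an $(N^9,5\eta)$-envelope, which completes the induction. The root has height at most $\log_2N$, and $10^{\log_2N}\le N^4$.

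Let $t_h$ bound the cost of one call to a model of height at most $h$. An evaluation of $w$ makes only polynomially many calls to $g$. Hence $t_h\le N^{O(1)}t_{h-1}+N^{O(\log N)}$, and so $t_h=N^{O(\log N)}$ throughout. The construction has fewer than $n$ merging steps, each making $N^{O(\log N)}$ such calls.
\end{proof}

\section{Learning with a Validity Constraint}\label{sec:valid}

The envelope is accurate only up to a polynomial factor. One more application of Lemma~\ref{lem:lin} gives a convex class of functions that competes with $Q_k$ up to a factor close to one. We optimize over this class.

\subsection{Algorithm}

Let $\beta=1/N$. Let $g$ be the envelope from Theorem~\ref{thm:env}, and let $b$ and $J$ come from Lemma~\ref{lem:lin} with $\eta=N^{-4}$. For an $m\times m$ matrix $A\succeq0$, define
\[
F_A(x)=\min\{\,b(x)^\top Ab(x)+NJ(x),\ \ N^9g(x),\ \ \beta^4\,\}.
\]
This is concave in $A$, and it is at least $t_{\min}=N^{-11-3n}$.

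The loss need not be convex, so we replace it by its convex envelope and round afterwards. Let $\ell(t)=L(t/(1+4\beta))/M$. Let $\mathcal T$ consist of the numbers $\beta^4(1+\beta)^{-j}$ for $j=0,1,\dots$, stopping at the first one below $t_{\min}$. It has polynomial size. Let $\check\ell$ be the lower convex envelope of the points $(t,\ell(t))$ with $t\in\mathcal T$. It is nonincreasing and piecewise linear, and it agrees with $\ell$ at its breakpoints. Rounding down to $\mathcal T$ shows that
\begin{equation}\label{eq:hull}
\check\ell(t)\le\ell(t/(1+\beta))\qquad\text{for }t\in[t_{\min},\beta^4].
\end{equation}
Random rounding is unsafe at points of large probability. Algorithm~\ref{alg:valid} collects these in a set $H$ and assigns their values directly.

\begin{algorithm}[ht]
\caption{Learning a generator within an invalidity budget}\label{alg:valid}
\begin{algorithmic}[1]
\STATE Compute $g$, $b$ and $J$. Let $H$ be the set of points seen in $N^6$ samples from $p$, and pick $x^*\in H$.
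\STATE Compute $\Gamma_0=\sum_{x\notin H}b(x)b(x)^\top$. Using invalidity queries, find $\hat\Gamma_1$ within $\beta/m$ of $\Gamma_1=\sum_x\Inv(x)b(x)b(x)^\top$ in operator norm.
\STATE Consider all pairs $(t,A)$, where $t=(t_x)_{x\in H}$ consists of nonnegative multiples of $\beta/|H|$ with $\sum_xt_x\le1+\beta$, and
\[
A\succeq0,\qquad\tr A\le m,\qquad \tr(A\Gamma_0)+\textstyle\sum_xt_x\le1+2\beta,\qquad \tr(A\hat\Gamma_1)\le\alpha+2\beta .
\]
The \emph{cost} of a pair at $x$ is $\ell(t_x)$ if $x\in H$, and $\check\ell(F_A(x))$ otherwise. Find a pair that minimizes the average cost on a fresh sample, up to an error of $\beta$.
\STATE Draw a pairwise independent uniform hash function $\chi:X\to\{1,\dots,N\}$.
\STATE Define $f(x)=t_x$ on $H$. For $x\notin H$, write $F_A(x)=(1-\lambda)t^-+\lambda t^+$, where $\lambda\in[0,1]$ and $t^-<t^+$ are consecutive breakpoints of $\check\ell$. Set $f(x)=t^+$ if $\chi(x)\le\lambda N$, and $f(x)=t^-$ otherwise.
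\STATE Find an estimate $Z_0$ of $\|f\|_1$ with error at most $\beta$.
\STATE Return the distribution $\hat q$ proportional to $f+\max(0,1+\beta-Z_0)\,\Ind_{\{x^*\}}$.
\end{algorithmic}
\end{algorithm}

As in~\cite{HKKT18}, probability that is not needed for the loss guarantee goes to a point known to be valid.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
For every $p$, $\Inv$, $\alpha$ and $L$ as in Section~\ref{sec:problem}, Algorithm~\ref{alg:valid} returns an $\eps$-solution $\hat q$ with probability at least $3/4$. It uses $N^{O(\log N)}$ samples, invalidity queries and operations. One can sample from $\hat q$ in expected time $N^{O(\log N)}$, and evaluate it within a factor $1+\eps$ in the same time, with no further samples or queries.
\end{theorem}

We prove the theorem through two lemmas. The first says that the program in line 3 has a good solution, and the second says that rounding preserves it. Note that every point of $H$ is valid. By a union bound, $H$ contains every $x$ with $p(x)\ge\beta^5$.

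\begin{lemma}\label{lem:feasible}
For every $q\in Q_k$ with $\Inv(q)\le\alpha$, some pair in line 3 has expected cost at most $\E_{x\sim p}\big[\ell\big(q(x)/(1+\beta)^2\big)\big]+2\beta$.
\end{lemma}

\begin{proof}
Write $q=\sum_{j\le k}\pi_jq^{(j)}$ with product components $q^{(j)}$. Take $a_j$ and $u_j$ for each component from Lemma~\ref{lem:lin}, and let $A=\sum_j\pi_ja_ja_j^\top$. Then $\tr A\le m$. For $x\in H$, let $t_x$ be $q(x)$ rounded up to a multiple of $\beta/|H|$, so that $\sum_xt_x\le q(H)+\beta$.

By (i) and the Cauchy--Schwarz inequality, each $u_j$ is zero or satisfies $\|u_j^2-q^{(j)}\|_1\le3N^{-6}\le\beta$. Since $b^\top Ab=\sum_j\pi_ju_j^2$, it follows that
\[
\tr(A\Gamma_0)\le1-q(H)+\beta\qquad\text{and}\qquad\tr(A\Gamma_1)\le\alpha+\beta .
\]
Replacing $\Gamma_1$ by $\hat\Gamma_1$ changes the last trace by at most $\beta$. So the pair is feasible.

Except with probability $4kN^{-4}\le\beta$, a point $x\sim p$ satisfies, for all $j$, both $q^{(j)}(x)\le N^9g(x)$ and
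\[
q^{(j)}(x)\le\big(|u_j(x)|+\sqrt{J(x)}\big)^2\le(1+\beta)\big(u_j(x)^2+NJ(x)\big).
\]
At most $\beta^{-4}$ points have $q(x)>\beta^4$, and those outside $H$ have total probability at most $\beta$ under $p$. Thus, apart from a set of probability $2\beta$, every $x\notin H$ has $F_A(x)\ge q(x)/(1+\beta)$. The lemma follows from~\eqref{eq:hull}, from $t_x\ge q(x)$ on $H$, and from the fact that costs lie in $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:round}
Let the pair chosen in line 3 have expected cost $C$. With probability $1-O(\beta^2)$ over $\chi$,
\[
\|f\|_1\le1+4\beta,\qquad\Inv(f)\le\alpha+5\beta,\qquad\E_{x\sim p}[\ell(f(x))]\le C+2\beta .
\]
Moreover, $f\le N^{10}g$ outside $H$.
\end{lemma}

\begin{proof}
For $x\notin H$, the probability of rounding up lies in $[\lambda-\beta,\lambda]$. Therefore $\E_\chi f(x)\le F_A(x)$ and $\E_\chi\ell(f(x))\le\check\ell(F_A(x))+\beta$. Since $N\|J\|_1\le\beta$, the three quantities have expectations at most $1+3\beta$, $\alpha+4\beta$ and $C+\beta$.

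By pairwise independence, the first two have variance at most $\beta^4\sum_{x\notin H}F_A(x)\le2\beta^4$. The third has variance at most $\sum_{x\notin H}p(x)^2\le\beta^5$. Chebyshev's inequality gives the three bounds.

Finally, we round up only when $\lambda\ge\beta$. So $f\le F_A/\beta\le N^{10}g$ outside $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that each line can be carried out in time $N^{O(\log N)}$. The $(j,j')$ entry of $\Gamma_1$ is the expectation of
\[
\Inv(x)\,\frac{2b_j(x)b_{j'}(x)}{b_j(x)^2+b_{j'}(x)^2}\in[0,1]
\]
under the distribution $(b_j^2+b_{j'}^2)/2$, which is easy to sample. So $\poly(m,N)$ queries suffice in line 2.

In line 3, try each of the polynomially many values of $\sum_xt_x$. The problem then separates. Dynamic programming finds the best $t$. The objective in $A$ is convex, because $\check\ell$ is convex and nonincreasing and $F_A$ is concave. It takes values in $[0,1]$. The feasible matrices lie in a ball of radius $m$, and they include the ball of radius $\beta/(4m)$ around $\frac{\beta}{4m}\mathrm{Id}$. The ellipsoid method~\cite{GLS88} therefore reaches accuracy $\beta$ in time $\poly(m,N)$.

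For $x\notin H$, the cost is a monotone function of an affine function of $A$, so these costs have pseudo-dimension $O(m^2)$. The costs on $H$ have pseudo-dimension at most $|H|$. Hence $\poly(m,N)$ samples estimate the expected cost of every pair within $\beta$.

A random affine map over $\mathbb F_2$ serves as $\chi$. The function $f$ is explicit on $H$ and at most $N^{10}g$ elsewhere. So polynomially many draws from $g$ suffice for line 6.

It remains to check the output. Let $Z$ be the normalizing constant in line 7. If $Z_0<1+\beta$, then $Z\in[1,1+2\beta]$. Otherwise $Z=\|f\|_1\in[1,1+4\beta]$. We can evaluate $Z\hat q$ exactly, and rejection sampling produces a sample from $\hat q$ after polynomially many draws in expectation. Since $Z\ge 1$ and $x^*$ is valid, $\Inv(\hat q)\le\Inv(f)\le\alpha+5\beta$.

Since $\hat q\ge f/(1+4\beta)$, we have $\Loss(\hat q)\le M\,\E_p[\ell(f(x))]$. The chosen pair has expected cost within $3\beta$ of the best. Lemmas~\ref{lem:feasible} and~\ref{lem:round} now give, for every $q\in Q_k$ with $\Inv(q)\le\alpha$,
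\[
\Loss(\hat q)\le\Loss\Big(\frac q{(1+\beta)^2(1+4\beta)}\Big)+7\beta M\le\Loss((1-6\beta)q)+7\beta M .
\]
As $7\beta\le\eps$, the output is an $\eps$-solution. The total probability of failure is $O(N^{-2})$.
\end{proof}

\section{Extensions}\label{sec:extensions}

\subsection{Unbounded Log-Loss and Density Estimation}

The bound on the loss can be removed for the log-loss. Setting $\Inv\equiv0$ in the next statement gives agnostic density estimation for $Q_k$. If also $p\in Q_k$, it gives $\KL(p\|\hat q)\le5\delta$, with no condition on the weights or on the separation of the components.

\begin{corollary}
Let $\delta\in(0,1/2]$. For every $p$, $\Inv$ and $\alpha$, in time $(nk|\Sigma|/\delta)^{O(\log(nk|\Sigma|/\delta))}$ and with probability $3/4$, we can find $\hat q$ with $\Inv(\hat q)\le\alpha+2\delta$ and
\[
\KL(p\|\hat q)\le\inf_{q\in Q_k:\ \Inv(q)\le\alpha}\KL(p\|q)+5\delta .
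\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the log-loss capped at $M=n\ln|\Sigma|+\ln(1/\delta)$, with $\eps=\delta/M$. The capped loss of the result $q'$ is at most $\E_p\ln(1/q(x))+3\delta$ for every competitor $q$. Let $\hat q=(1-\delta)q'+\delta|\Sigma|^{-n}$. Then $\hat q\ge(1-\delta)\max(q',e^{-M})$, so its log-loss exceeds the capped loss of $q'$ by at most $2\delta$. Its invalidity exceeds that of $q'$ by at most $\delta$. Subtracting the entropy of $p$ gives the claim.
\end{proof}

\subsection{Covering Data with Small Sets}

A nonconvex loss turns the theorem into a statement about volume. We can compete with the best union of boxes, although we never find the boxes.

\begin{corollary}
Given $v\ge1$ and samples from any $p$, in time $N^{O(\log N)}$ and with probability $3/4$, we can find a membership test for a set $C$ with $|C|\le(1+4\eps)v$ and the following property. For every union $B$ of $k$ product sets whose sizes sum to at most $v$, we have $p(C)\ge p(B)-\eps$.
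\end{corollary}

\begin{proof}
Mix the uniform distributions on the $k$ sets in proportion to their sizes. The mixture is at least $1/v$ on $B$. Apply Theorem~\ref{thm:main} with $\Inv\equiv0$ and $L(t)=\Ind[t<(1-\eps)/v]$, and let $C=\{x:Z\hat q(x)\ge(1-\eps)/v\}$. Since $Z\ge1$, the loss guarantee gives $p(C)\ge p(B)-\eps$. Since $Z\le1+\eps$, we have $|C|\le v(1+\eps)/(1-\eps)\le(1+4\eps)v$.
\end{proof}

\subsection{Remaining Questions}

Our algorithm uses quasi-polynomially many samples and queries, whereas polynomially many suffice when time is unlimited~\cite{HKKT18}. We do not know whether polynomially many queries can be combined with our running time. The constant in our exponent is large, and we have not tried to reduce it.

The method also does not cover Markov models. For a product distribution, the predictions of $g$ along one data point estimate all of its parameters at once. For a Markov chain they concern only the states that the point visits, and the triangle inequality~\eqref{eq:scale} is lost. Whether mixtures of Markov chains admit a similar algorithm remains open.

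\end{document}
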